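# The Price of Confidence in Non-linear Instance Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven and Gribonval showed that a random, possibly non-linear, measurement operator admits a non-uniform instance optimal decoder when it has a Lower Restricted Isometry Property (LRIP) and a Boundedness Property (BP). We determine how the constants in this result must depend on the failure probability $\rho$, for compact models and without additive error. Let $B$ be the noise constant of the decoder and $\beta$ the constant of the BP. For every large $k$ we construct a model of doubling dimension at most $k$ on which all Hilbert-valued operators and all decoders satisfy $B\beta\gtrsim k/\sqrt\rho$ for small $\rho$, whatever the number of measurements. The same rate in $\rho$ is forced on a ball of the Heisenberg group. Conversely, every model of doubling dimension at most $k$ admits Euclidean measurements with $B\beta\lesssim k\sqrt{\log(2k)/\rho}$. If the norm on the measurements may be chosen freely and $k$ is fixed and large, keeping $B\beta$ below a large constant takes $\Theta(1/\rho)$ measurements in the worst case. For Hilbertian metrics this polynomial cost disappears: $O(t^{-2}(k+\log(1/\rho)))$ non-linear measurements give a uniform LRIP and the BP with constants $1+O(t)$.

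## 1 Introduction

Random measurement schemes are usually cheap to make reliable. The failure probability $\rho$ enters the number of measurements through $\log(1/\rho)$ and leaves the stability constants alone. In this paper we show that this rule breaks down for inverse problems on general metric spaces, and we find the rule that replaces it.

We work in the framework of Keriven and Gribonval [1]. A signal $x^\star$ in a pseudometric set $(E,d)$ is observed through
$$y=\Psi(x^\star)+e,$$
where $\Psi$ is a random map from $E$ to a seminormed space $F$ and $e$ is arbitrary noise. The signal is expected to lie near a model $\mathfrak S\subset E$. Throughout, models are compact, and the additive errors allowed in [1] are set to zero.

**Instance optimal decoding.** Theorem 2 of [1] has two hypotheses. The LRIP says that $\Psi$ shrinks distances in the model by a factor at most $\alpha$. The BP says that any given distance to a point of the model is stretched by a factor at most $\beta$, except with probability $\rho$. The conclusion is a decoder whose error is, with high probability, at most $(1+2\alpha\beta)\,d(x^\star,\mathfrak S)+B\|e\|$, where $B=2\alpha$.

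Rescaling $\Psi$ trades $B$ against $\beta$, so the quantity that matters is the product $B\beta$. In the random feature example of [1] it does not depend on $\rho$. We ask how small it can be on a general model, when both the operator and the decoder may be designed freely.

**Contributions.** Finitely many measurements can suffice only if the model has finite doubling dimension $k$. We prove the following, where the lower bounds are for large $k$ and small $\rho$.

- With Euclidean measurements, the worst-case value of $B\beta$ lies between $k/\sqrt\rho$ and $k\sqrt{\log(2k)/\rho}$, up to universal constants. Adding measurements does not help.
- The rate $\rho^{-1/2}$ requires an operator tuned to $\rho$. For one fixed Hilbert-valued operator, the best worst-case rate is $1/\rho$.
- With an arbitrary norm on $F$ and fixed $k$, keeping $B\beta$ below a large constant costs $\Theta(1/\rho)$ measurements in the worst case.
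- If $d$ is Hilbertian, for instance a kernel metric, the classical logarithmic cost is achievable for every doubling model. No hypothesis on a secant set is needed.

As in [1], our concern is the preservation of information. Our operators depend on the model and are in general discontinuous, and we make no claim of computational efficiency.

**Outline of the paper.** Section 2 reviews earlier work and Section 3 states the main results. Section 4 presents the two tools behind them and an example. Proofs are in the appendices.

## 2 Related Work

**Instance optimality.** The link between decoders and restricted isometries is developed in [2] for sparse vectors, in [3] for general models and linear operators, and in [1] for non-linear operators. For sparse recovery in $\ell_2$, confidence costs an additive $\Theta(\log(1/\rho))$ measurements [2, 4]. Recent work on non-linear observations [5] also concerns sparse vectors.

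**Embeddings of doubling spaces.** Laakso spaces [6, 7] and the Heisenberg group are doubling but have no bi-Lipschitz embedding in Hilbert space. Sharp estimates for the latter are in [8, 9]. A set of $N$ points with doubling dimension $k$ embeds with distortion $O(\sqrt{k\log N})$ [10], and this is optimal [11]. A union bound transfers such lower bounds to our setting, with $N$ polynomial in $1/\rho$. By [10], that route cannot give more than $\sqrt{k\log(1/\rho)}$.

In the other direction, random hierarchical partitions [12, 13, 14] give $B\beta\lesssim k/\rho$. We know of no earlier bound between these two, which are exponentially far apart in $\rho$. Embeddings with small distortion on most pairs [15] give a different guarantee, since the BP must hold for each pair.

**Subsets of Hilbert space.** For doubling subsets of Hilbert space, dimension reduction is known for nearest neighbours [16] and for snowflaked metrics [17, 18]. Random projections of doubling Euclidean sets have pointwise Hölder inverses almost everywhere [19]. Lang and Plaut [7] asked for a bi-Lipschitz embedding in finite dimension, and a counterexample was recently given in [20]. Theorem 3 shows that the answer is positive, with distortion close to 1, when the upper Lipschitz bound is replaced by the BP.

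**Borrowed techniques.** Our hard model uses Laakso's gluing [6] with expanders as fibres. Expanders were combined with Laakso-type graphs in [11]. Tracking the energy of slopes along geodesics is classical [7], as is comparing vertical and horizontal increments in the Heisenberg group [8, 9]. Our operators use the partitions of [12], the single-scale maps of [21] and [22, 23], short codewords for cells as in [15], and random shifting [24].

## 3 Optimal constants for instance optimality

### 3.1 Setting

The letters $c,C$ denote positive universal constants that may change from line to line. A random operator is a family of random vectors $\Psi(x)$, $x\in E$, in a separable space $F$. No continuity is assumed.

We write $\mathcal B(x,r)$ for closed balls of $\mathfrak S$. The model has *doubling dimension at most $k$*, where $k\ge1$, if every ball is covered by at most $2^k$ balls of half the radius. By iteration, for $0<\varepsilon\le R$,
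$$\text{a ball of radius }R\text{ contains at most }(4R/\varepsilon)^k\text{ points at mutual distances}>\varepsilon. \tag{1}$$

We use the properties of [1] in the following form.

**Definition 1.** A decoder $\Delta$ satisfies $\mathrm{IOP}(A,B,\rho)$ if, for every $x^\star\in E$,
$$\mathbb P\Big[\forall e\in F,\ \ d\big(x^\star,\Delta(\Psi,\Psi(x^\star)+e)\big)\le A\,d(x^\star,\mathfrak S)+B\|e\|\Big]\ge1-\rho .$$

**Definition 2.** The operator satisfies $\mathrm{LRIP}(\alpha)$ if, almost surely, $d(x,x')\le\alpha\|\Psi(x)-\Psi(x')\|$ for all $x,x'\in\mathfrak S$. It satisfies $\mathrm{BP}(\beta,\rho)$ if, for all $x\in E$ and $x'\in\mathfrak S$,
$$\mathbb P\big[\|\Psi(x)-\Psi(x')\|>\beta\,d(x,x')\big]\le\rho .$$

This LRIP is uniform, so it implies the non-uniform LRIP of [1]. The next statement is a minor variant of the results of [1].

**Proposition 1.**

(i) If $\Psi$ satisfies $\mathrm{LRIP}(\alpha)$ and $\mathrm{BP}(\beta,\rho)$, then some decoder satisfies $\mathrm{IOP}(1+2\alpha\beta,2\alpha,\rho)$.

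(ii) If some decoder satisfies $\mathrm{IOP}(A,B,1/4)$, then
$$\forall x,x'\in\mathfrak S,\qquad \mathbb P\big[d(x,x')\le B\|\Psi(x)-\Psi(x')\|\big]\ge1/2. \tag{2}$$

A standard volume argument shows that doubling models are the only ones to consider.

**Proposition 2.** If $F$ has real dimension $m$, and $\mathrm{IOP}(A,B,1/4)$ and $\mathrm{BP}(\beta,1/4)$ hold, then $\mathfrak S$ has doubling dimension at most $1+m\log_2(1+4B\beta)$.

Both propositions are proved in Appendix A.

### 3.2 Lower bounds

The Heisenberg group is $\mathbb R^2\times\mathbb R$ with product
$$(p,z)\cdot(p',z')=(p+p',\ z+z'+p_1p_2'-p_2p_1').$$
Its metric is $d(g,g')=\nu(g^{-1}g')$, where $\nu(p,z)=\max(\|p\|_2,\sqrt{|z|})$. Translations preserve Lebesgue measure and balls have volume proportional to $r^4$. Hence the unit ball $\mathfrak S_{\mathbb H}$ is a compact doubling model.

Our main result is proved in Appendix C.

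**Theorem 1.** There are universal constants $c,k_0>0$ and, for each $k\ge k_0$, a compact metric space $\mathfrak S_k$ of doubling dimension at most $k$, such that the following holds. Let $0<\rho\le1/300$. Let $\Psi$ satisfy $\mathrm{BP}(\beta,\rho)$ and admit a decoder with $\mathrm{IOP}(A,B,1/4)$.

(i) If the model is $\mathfrak S_k$ and $F$ is a Hilbert space, then
$$B\beta\ge\frac{ck}{\sqrt\rho}.$$
More generally, if $\Psi$ also satisfies $\mathrm{BP}(\beta_0,1/300)$, then
$$B^2\beta_0\beta\ge\frac{ck^2}{\rho}. \tag{3}$$

(ii) If the model is $\mathfrak S_{\mathbb H}$ and $F$ is a Hilbert space, then $B\beta\ge c/\sqrt\rho$.

(iii) If $F$ is any seminormed space of real dimension $m$, then $m(B\beta)^2\ge ck^2/\rho$ for $\mathfrak S_k$, and $m(B\beta)^2\ge c/\rho$ for $\mathfrak S_{\mathbb H}$.

The models do not depend on $\rho$. The decoder enters only through (2), so the same bounds hold with $B$ replaced by the constant of any non-uniform LRIP that holds with probability at least $1/2$. The proofs use about $1/\rho$ consecutive scales, which is where the absence of additive error matters.

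### 3.3 Matching operators

**Theorem 2.** Let $\mathfrak S$ be a compact model of doubling dimension at most $k$ in any pseudometric set, and let $0<\rho\le1/2$. In each of the following cases there is a random operator $\Psi:E\to F$ that satisfies $\mathrm{LRIP}(1)$ and $\mathrm{BP}(\beta,\rho)$.

(i) $F=\ell_2^m$, with $m\le Ck\log(2k/\rho)$ and $\beta\le Ck\sqrt{\log(2k)/\rho}$.

(ii) $F=\ell_\infty^m$, with $m\le2^{Ck}/\rho$ and $\beta\le C$.

(iii) $F=\ell_2^m$, with $m=\lceil8k\rceil$ and $\beta\le Ck/\rho$. Here one operator works for all $\rho$.

The proof is in Appendix E. By Proposition 1, each of these operators has an instance optimal decoder with $B=2$.

Part (i) matches Theorem 1(i) up to a factor $\sqrt{\log(2k)}$. In particular, the optimal value of $B\beta$ on the Heisenberg ball, with Hilbert-valued measurements, is $\Theta(\rho^{-1/2})$. Part (ii) matches Theorem 1(iii) for fixed $k$.

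Part (iii) is essentially the classical random tree construction. We include it because it shows that (3) is sharp up to a universal constant, jointly in $k$ and $\rho$. Conversely, (3) shows that on $\mathfrak S_k$ no fixed Hilbert-valued operator with such a decoder improves on its rate $1/\rho$.

We call $d$ *Hilbertian* if $d(x,x')=\|f(x)-f(x')\|$ for some map $f$ from $E$ to a Hilbert space. The following result is proved in Appendix F.

**Theorem 3.** Let $d$ be Hilbertian, let $\mathfrak S$ be a compact model of doubling dimension at most $k$, and let $0<t,\rho\le1/2$. There is a random operator $\Psi:E\to\ell_2^m$ with
$$m\le Ct^{-2}\big(k+\log(1/\rho)\big)$$
that satisfies $\mathrm{LRIP}((1-t)^{-1})$ and $\mathrm{BP}(1+t,\rho)$.

## 4 Two tools

### 4.1 A capped energy inequality

Classical lower bounds show that the mean squared slope of an embedding increases at each scale. The BP gives no control on this mean, and a union bound over all segments can handle only $O(\log(1/\rho))$ scales. We use a bounded energy instead. A failure of the BP then costs a bounded amount, and the argument runs over $1/\rho$ scales.

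Fix integers $b\ge2$ and $L\ge1$, and numbers $0<\beta_0\le\beta$. Let $\gamma$ be a random map from $b^{-L}\mathbb Z\cap[0,1]$ to a Hilbert space. For a $b$-adic interval $I=[s,s']$ of length $|I|\ge b^{-L}$, set
$$D_I=\frac{\gamma(s')-\gamma(s)}{s'-s}.$$
If $|I|>b^{-L}$, let $I_1,\dots,I_b$ be its children from left to right, and set
$$V_I=\mathbf 1\Big[\max_i\|D_{I_i}\|\le\beta_0\Big]\cdot\frac1b\sum_{i=1}^b\|D_{I_i}-D_I\|^2 .$$

**Proposition 3.** If $\mathbb P[\|D_I\|>\beta]\le\rho$ for every $I$, then
$$\sum_{|I|>b^{-L}}|I|\;\mathbb EV_I\le6\beta_0\beta\,(1+bL\rho).$$

The proof is in Appendix B. On $\mathfrak S_k$, each of the $L$ scales contributes at least $ck^2/B^2$ to the left side.

### 4.2 From one scale to the uniform LRIP

For the upper bounds we rescale so that $\operatorname{diam}\mathfrak S\le1$, and put $r_j=8^{-j}$. For $z\in\mathfrak S$ and $j\ge1$, the *window* $\mathcal W(z,j)$ is the set of pairs $x,x'\in\mathcal B(z,17r_j)$ with $d(x,x')>2r_j$. Every pair at positive distance lies in some window.

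**Proposition 4.** Let $\mathfrak S$ have doubling dimension at most $k$, and let $\Phi$ be a random operator on $\mathfrak S$. Suppose that for each window there is an event of probability at least $1-p$ on which $d(x,x')\le\alpha\|\Phi(x)-\Phi(x')\|$ for all pairs in that window. Then, for any norm on $\mathbb R^{\lceil8k\rceil}$, there is a random map $\Theta:\mathfrak S\to\mathbb R^{\lceil8k\rceil}$ such that:

(a) for every draw and all $x,x'\in\mathfrak S$,
$$d(x,x')\le\max\big(\alpha\|\Phi(x)-\Phi(x')\|,\ \|\Theta(x)-\Theta(x')\|\big);$$

(b) for all $x,x'\in\mathfrak S$ and $\tau>0$,
$$\mathbb P\big[\|\Theta(x)-\Theta(x')\|>\tau d(x,x')\big]\le Ckp/\tau .$$

The proof is in Appendix D. Infinitely many windows may fail in a single draw. The map $\Theta$ repairs them all, while a given pair is unlikely to be stretched much by the repairs.

### 4.3 Illustration

Let $(u_j)$ be dense in the unit sphere of $\mathbb R^n$, and let $\mathfrak S=\{0\}\cup\{4^{-j}u_j:j\ge1\}$. Two distinct points are at distance at least $3/4$ of the larger of their norms, so the doubling dimension is bounded independently of $n$.

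A matrix $\Psi$ with fewer than $n$ rows has $\inf_j\|\Psi u_j\|=0$. It therefore fails even the non-uniform LRIP at the origin. The normalized secant sets are dense in the sphere, so the covering estimates of [1, Section 4] also call for order $n$ measurements. Theorem 3 gives the uniform LRIP and the BP with $O(t^{-2}\log(1/\rho))$ non-linear measurements.

## 5 Conclusion

For Hilbertian metrics, the hypotheses of [1, Theorem 2] can be met on every compact doubling model with constants close to 1 and a logarithmic cost of confidence. For general metrics they cannot. In the worst case, Euclidean measurements force a constant of order $\rho^{-1/2}$, and a bounded constant in any norm forces order $1/\rho$ measurements.

Two questions about the dependence on $k$ remain open. We do not know whether the factor $\sqrt{\log(2k)}$ in Theorem 2(i) is necessary, or how far the factor $2^{Ck}$ in Theorem 2(ii) can be reduced.

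## Appendix A. Proofs of Propositions 1 and 2

Fix a nearest-point map $\pi:E\to\mathfrak S$ that is the identity on $\mathfrak S$. For later use, note that
$$d(\pi(x),x')\le2d(x,x')\qquad(x\in E,\ x'\in\mathfrak S). \tag{4}$$

**Proposition 1(i).** Given $y$, take a sequence $x_n\in\mathfrak S$ along which $\|\Psi(x_n)-y\|$ tends to its infimum over $\mathfrak S$. The decoder returns a cluster point $\tilde x$ of this sequence. With $x'=\pi(x^\star)$, the LRIP gives
$$d(x',x_n)\le\alpha\|\Psi(x')-y\|+\alpha\|\Psi(x_n)-y\|.$$
Hence $d(x',\tilde x)\le2\alpha\|\Psi(x')-y\|$. On the event of the BP for $(x^\star,x')$, this is at most $2\alpha\beta\,d(x^\star,x')+2\alpha\|e\|$ for every $e$. The triangle inequality concludes.

**Proposition 1(ii).** With probability at least $1/2$, the events of the IOP for $x$ and $x'$ both occur. Then $\tilde x=\Delta(\Psi,\Psi(x'))$ satisfies $d(x',\tilde x)=0$ and $d(x,\tilde x)\le B\|\Psi(x')-\Psi(x)\|$.

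**Proposition 2.** Let $Y\subset\mathcal B(x,r)$ be a maximal set with mutual distances $>r/2$. It is finite, and the balls of radius $r/2$ around its points cover $\mathcal B(x,r)$.

Call $w\in Y$ good if its IOP event occurs and $\|\Psi(w)-\Psi(x)\|\le\beta r$. For some draw, at least half of $Y$ is good. By the previous argument, the images of good points are more than $r/(2B)$ apart. Comparing volumes in the quotient of $F$ by the kernel of its seminorm gives $|Y|/2\le(1+4B\beta)^m$. ∎

## Appendix B. Proof of Proposition 3

Let
$$\phi(v)=\sqrt{\beta_0^2+\|v\|^2}-\beta_0,\qquad U=\min(\phi,\beta).$$
Since $0\le\phi(v)\le\|v\|$, we have $0\le U\le\beta$ everywhere and $U=\phi$ on the ball of radius $\beta$. The second derivative of $\phi$ at $v$ in a unit direction is at least $\beta_0^2(\beta_0^2+\|v\|^2)^{-3/2}$. This is positive everywhere, and at least $1/(3\beta_0)$ when $\|v\|\le\beta_0$.

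The slope $D_I$ is the mean of the $D_{I_i}$. We claim that
$$\frac1b\sum_iU(D_{I_i})-U(D_I)\ \ge\ \frac{V_I}{6\beta_0}-\beta\,\mathbf 1\Big[\max_i\|D_{I_i}\|>\beta\Big]. \tag{5}$$
There are three cases.

- If the maximum is at most $\beta_0$, then (5) is the strong convexity of $\phi$ on the ball of radius $\beta_0$.
- If it lies in $(\beta_0,\beta]$, then $V_I=0$ and (5) is the convexity of $\phi$.
- If it exceeds $\beta$, then $V_I=0$ and the left side is at least $-\beta$.

Multiply (5) by $|I|$ and sum over $I$. The left side telescopes to
$$\sum_{|I|=b^{-L}}|I|\,U(D_I)-U(D_{[0,1]})\le\beta .$$
Each indicator has expectation at most $b\rho$, and the weights $|I|$ sum to $L$. Taking expectations gives the result. ∎

## Appendix C. Proof of Theorem 1

### C.1 The model $\mathfrak S_k$

Let $n\ge4$. By [25], repeated 2-lifts of $K_{16,16}$ give a 16-regular bipartite graph with $2^n$ vertices on each side, whose normalized biadjacency matrix $Q$ has second singular value at most $2\sqrt{15}/16<1/2$. Let $\mathcal E$ be its set of $2^{n+4}$ edges.

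A *left move* replaces an edge by any edge with the same left endpoint, possibly itself. *Right moves* are defined likewise. Every entry of $(QQ^\top)^n$ is at least $2^{-n}-4^{-n}>0$, so any two left vertices are joined by a walk of length $2n$. Hence any edge can be turned into any other by $2n+1$ moves.

The *gates of level $j\ge1$* are the points $i4^{-j}\in(0,1)$ with $4\nmid i$. Such a gate is a left gate if $i$ is odd and a right gate otherwise. No point is a gate of two levels.

Consider pairs $(s,\omega)\in[0,1]\times\mathcal E^{\mathbb N}$. While $s$ travels along a path in $[0,1]$, we allow a left (right) move on $\omega_j$ whenever $s$ is at a left (right) gate of level $j$. Each level may make finitely many moves. Let $d((s,\omega),(s',\omega'))$ be the infimum of the lengths of paths from $s$ to $s'$ along which $\omega$ can be turned into $\omega'$. Paths can be reversed and concatenated, so $d$ is a pseudometric. The model is the quotient by the relation $d=0$.

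We need two facts. First, for $j\ge0$,
$$\omega_i=\omega_i'\text{ for all }i\le j\quad\Longrightarrow\quad d\big((s,\omega),(s',\omega')\big)\le|s-s'|+5n4^{-j}. \tag{6}$$
Indeed, a 4-adic interval of length $4^{-j}$ containing $s$ has gates of both kinds at every level above $j$. One round trip through it has length $2\cdot4^{-j}$ and allows one move at each such level. So $2n+1$ round trips suffice. By (6), the model is a continuous image of $[0,1]\times\mathcal E^{\mathbb N}$ and is therefore compact.

Second,
$$\text{paths of length}\le\ell\text{ can turn a given }\omega_j\text{ into at most }2^{5+4\ell4^j}\text{ values}. \tag{7}$$
Consecutive moves of the same kind merge into one, and moves of different kinds occur at gates at least $4^{-j}$ apart. So at most $1+\ell4^j$ alternating moves are needed. There are two choices for the first kind and 16 choices for each move, which gives (7).

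**Doubling dimension.** Fix a ball of radius $r$ around $(s,\omega)$. Its points are reached by paths of length less than $2r$. Let $J\ge0$ be minimal with $5n4^{-J}\le r/4$. Group the points $(s',\omega')$ of the ball according to $(\omega_1',\dots,\omega_J')$ and to which eighth of $[s-r,s+r]$ contains $s'$. By (6), each group has diameter at most $r/2$.

We count the groups. The gates of all levels with $4^{-j}\ge4r$ are at least $4r$ apart, so at most one of them lies in $(s-2r,s+2r)$. These levels together contribute at most 16 possibilities.

Every other level $j\le J$ has $4r4^j>1$, so by (7) it contributes at most $2^{5+8r4^j}\le2^{28r4^j}$ possibilities. If $J\ge1$, minimality gives $r4^J<80n$, and hence $\sum_{j\le J}28r4^j\le3000n$.

The doubling dimension is therefore at most $7+3000n\le3002n$. We take $k_0=4\cdot3002$ and let $\mathfrak S_k$ be the model with $n=\lfloor k/3002\rfloor$.

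### C.2 Proof of (i)

It suffices to prove (3), because $\beta_0=\beta$ is always admissible. For the same reason we may assume $\beta_0\le\beta$.

Let $L=\lceil1/\rho\rceil$. Draw $\omega_1,\dots,\omega_L$ uniformly, independently of each other and of $\Psi$, and fix the remaining coordinates. Put $\gamma(s)=\Psi(s,\omega)$. Since $d((s,\omega),(s',\omega))=|s-s'|$, Proposition 3 applies with $b=4$. We show that
$$\mathbb EV_I\ge cn^2/B^2\qquad\text{for every }I. \tag{8}$$

Write $I=[s,s+4h]$ with $h=4^{-j}$ and $1\le j\le L$. For $a\in\mathcal E$ and $i=1,2,3$, let $x_i(a)$ be the point $(s+ih,\omega)$ with $\omega_j$ replaced by $a$. At level $j$, the points $s+h$ and $s+3h$ are left gates and $s+2h$ is a right gate. Thus $x_1(a)$ and $x_3(a)$ depend only on the left endpoint of $a$, and $x_2(a)$ depends only on its right endpoint.

Let $a,a'$ be independent uniform edges, and set $\sigma=nh/(8B)$. By (7),
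$$\mathbb P\big[d(x_2(a),x_2(a'))<nh/8\big]\le2^{5+n/2}/2^{n+4}\le1/2 .$$
Together with (2), this gives
$$\mathbb P\big[\|\Psi(x_2(a))-\Psi(x_2(a'))\|\ge\sigma\big]\ge1/4. \tag{9}$$

The Gaussian kernel is positive definite on Hilbert space [26]. So there is a Hilbert-valued map $\kappa$ on $F$ with $\|\kappa(v)-\kappa(v')\|^2=1-\exp(-\|v-v'\|^2/\sigma^2)$. Define
$$X(a)=\kappa\Big(\tfrac12\Psi(x_1(a))+\tfrac12\Psi(x_3(a))\Big),\qquad Y(a)=\kappa\big(\Psi(x_2(a))\big).$$

Condition on $\Psi$ and on the other coordinates of $\omega$, and let $v_X^2,v_Y^2$ be the variances of $X,Y$. Now $X$ is a function of the left endpoint and $Y$ is a function of the right endpoint. By the singular value bound, their covariance is at most $v_Xv_Y/2$. Therefore
$$\mathbb E_a\|X(a)-Y(a)\|^2\ge v_X^2+v_Y^2-v_Xv_Y\ge\tfrac34v_Y^2=\tfrac38\,\mathbb E_{a,a'}\|Y(a)-Y(a')\|^2 .$$

Let $\delta=\gamma(s+2h)-\frac12\gamma(s+h)-\frac12\gamma(s+3h)$. Removing the conditioning and using (9), we get
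$$\mathbb E\big[1-\exp(-\|\delta\|^2/\sigma^2)\big]\ge\tfrac38\cdot\tfrac14\,\big(1-\exp(-1)\big)>\tfrac1{18}.$$
The integrand is at most $\frac1{36}+\mathbf 1[\|\delta\|\ge\sigma/6]$. Hence $\mathbb P[\|\delta\|\ge\sigma/6]\ge1/36$.

The four slopes $D_{I_i}$ have norm at most $\beta_0$, except with probability $4/300$. Moreover $\delta=\frac h2(D_{I_2}-D_{I_3})$. So, with probability at least $\frac1{36}-\frac4{300}>\frac1{72}$,
$$V_I\ge\tfrac18\|D_{I_2}-D_{I_3}\|^2=\frac{\|\delta\|^2}{2h^2}\ge\frac{n^2}{72\cdot64\,B^2}.$$
This proves (8). Proposition 3 now gives
$$cLn^2/B^2\le6\beta_0\beta(1+4L\rho)\le30\beta_0\beta L\rho,$$
which is (3).

### C.3 Proof of (ii)

Let $\mathcal U=\{(1,0),(0,1),(1,1),(1,-1)\}$. For $u\in\mathcal U$, define horizontal second differences and vertical first differences by
$$H_{u,r}(g)=\frac{\Psi(g\cdot(ru,0))+\Psi(g\cdot(-ru,0))-2\Psi(g)}r,\qquad Z_r(g)=\frac{\Psi(g\cdot(0,r^2))-\Psi(g)}r .$$
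Write $[v]=\min(\|v\|,\beta)$. This function is subadditive.

Let $L=\lceil1/\rho\rceil$, $\varepsilon_j=2^{-j-4}$ and $\varepsilon=\varepsilon_{L-1}$. The lattice $\Gamma=\varepsilon\mathbb Z^2\times\varepsilon^2\mathbb Z$ is a subgroup. Let $\Gamma_R=\Gamma\cap\{\nu\le R\}$ and $M=|\Gamma_{1/8}|$, so that $|\Gamma_{1/2}|\le CM$. Set
$$h_j^2=\sum_{u\in\mathcal U}\sum_{g\in\Gamma_{1/4}}\mathbb E\big([H_{u,\varepsilon_j}(g)]^2\big),\qquad z_j^2=\sum_{g\in\Gamma_{1/8}}\mathbb E\big([Z_{\varepsilon_j}(g)]^2\big).$$
All points at which $\Psi$ is evaluated below lie in the unit ball.

**Horizontal differences.** For $g\in\Gamma_{1/2}$ and $u\in\mathcal U$, apply Proposition 3 to $\gamma(s)=8\Psi(g\cdot(su/8,0))$, with $b=2$ and both thresholds equal to $\sqrt2\beta$.

Let $I$ have length $2^{-j}$ and midpoint $s$, and put $\xi_I=(su/8,0)\in\Gamma_{1/4}$. Then $D_{I_2}-D_{I_1}=H_{u,\varepsilon_j}(g\xi_I)$, so
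$$\mathbb E\big([H_{u,\varepsilon_j}(g\xi_I)]^2\big)\le4\,\mathbb EV_I+2\rho\beta^2 .$$
Sum over $g$ and $u$, and over $I$ with weights $|I|$. Since $\Gamma_{1/2}\,\xi_I\supset\Gamma_{1/4}$ and $L\rho\ge1$, we obtain
$$\sum_{j=0}^{L-1}h_j^2\le CM\beta^2L\rho. \tag{10}$$

**Vertical differences.** Fix $g$ and $r$, and write $\langle a,b,c\rangle=r^{-1}\Psi(g\cdot((ar,br),cr^2))$. The group law gives
$$\begin{aligned}
H_{(1,0),r}(g\cdot((0,r),0))&=\langle1,1,-1\rangle+\langle-1,1,1\rangle-2\langle0,1,0\rangle,\\
H_{(1,0),r}(g\cdot((0,-r),0))&=\langle1,-1,1\rangle+\langle-1,-1,-1\rangle-2\langle0,-1,0\rangle,\\
H_{(1,1),r}(g\cdot(0,-r^2))&=\langle1,1,-1\rangle+\langle-1,-1,-1\rangle-2\langle0,0,-1\rangle,\\
H_{(1,-1),r}(g\cdot(0,r^2))&=\langle1,-1,1\rangle+\langle-1,1,1\rangle-2\langle0,0,1\rangle,\\
H_{(0,1),r}(g)&=\langle0,1,0\rangle+\langle0,-1,0\rangle-2\langle0,0,0\rangle .
\end{aligned}$$
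With coefficients $\frac12,\frac12,-\frac12,-\frac12,1$, these five lines sum to
$$W_r(g):=\langle0,0,1\rangle+\langle0,0,-1\rangle-2\langle0,0,0\rangle .$$

Let $g_i=g\cdot(0,ir^2)$. We have $Z_{2r}(g)=\frac12\sum_{i=0}^3Z_r(g_i)$ and $Z_r(g_i)-Z_r(g_{i-1})=W_r(g_i)$. Hence
$$Z_r(g)=\tfrac12Z_{2r}(g)-\tfrac14\big(3W_r(g_1)+2W_r(g_2)+W_r(g_3)\big).$$

For $r=\varepsilon_j$ with $0\le j<L$, the last term is thus a combination of 15 terms $H_{u,r}(g\xi)$. Their coefficients have modulus at most 1, and each $\xi$ lies in $\Gamma_{1/8}$ and does not depend on $g$. Also $[v/2]\le[v]/2+\beta\,\mathbf 1[\|v\|>\beta]$, and the BP gives $\mathbb P[\|Z_{2r}(g)\|>\beta]\le\rho$. By Minkowski's inequality,
$$z_j\le\tfrac12z_{j-1}+\beta\sqrt{\rho M}+15h_j\qquad(0\le j<L).$$
Take $\ell_2$ norms over $j$, use $z_{-1}\le\beta\sqrt M$, and apply (10). This gives
$$\sum_{j=0}^{L-1}z_j^2\le CM\beta^2L\rho .$$

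Finally, $d(g,g\cdot(0,r^2))=r$. By (2) and the BP, $1/B\le\|Z_r(g)\|\le\beta$ with probability at least $1/4$. So $z_j^2\ge M/(4B^2)$ for each $j$, and therefore $B^2\beta^2\rho\ge c$.

### C.4 Proof of (iii)

Pass to the quotient of $F$ by the kernel of its seminorm. John's theorem gives a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt m\|v\|$. In this norm, (2) holds with the same $B$ and the BP holds with constant $\sqrt m\beta$. The proofs of (i) and (ii) used nothing else. ∎

## Appendix D. Proof of Proposition 4

**Random quantizers.** We recall the construction of [12]. Let $N_r\subset\mathfrak S$ be a maximal set with mutual distances $>r/2$. Order it uniformly at random, and independently draw $R$ uniformly from $[r/2,r]$. Let $q_r(x)$ be the first point of $N_r$ within distance $R$ of $x$. Then
$$d(x,q_r(x))\le r,\qquad\mathbb P\big[q_r\text{ is not constant on }\mathcal B(x,s)\big]\le16ks/r. \tag{11}$$

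To check the second bound we may assume $s\le r$. By (1), at most $16^k$ points of $N_r$ lie within $2r$ of $x$. List them as $w_1,w_2,\dots$ by increasing distance from $x$. Let $w_i$ be the first, in the random order, among those within $R+s$ of $x$.

If $d(x,w_i)\le R-s$, then $q_r=w_i$ on $\mathcal B(x,s)$. Otherwise $|R-d(x,w_i)|\le s$ and $w_i$ precedes $w_1,\dots,w_{i-1}$. For a given $i$ this has probability at most $4s/(ri)$. Summing over $i$ proves (11).

**Construction.** For each $j\ge1$, colour $N_{r_j}$ so that distinct points within $18r_j$ of each other get different colours. By (1), a greedy colouring uses at most $144^k$ colours.

In the unit ball of $\mathbb R^{\lceil8k\rceil}$, take a maximal set that contains $0$ and has mutual distances $>1/2$. By volume it has at least $256^k$ points. We may therefore represent the colour of $z\in N_{r_j}$ by a non-zero vector $v_j(z)$ of this set.

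Let $\Omega_{z,j}$ be the event given for the window $\mathcal W(z,j)$. Draw the quantizers independently of these events, and set
$$\theta_j(x)=v_j(z)\,\mathbf 1[\Omega_{z,j}\text{ fails}]\quad\text{with }z=q_{r_j}(x),\qquad\Theta=80\sum_{j\ge1}r_j\theta_j .$$
Suppose $i$ is the first index with $\theta_i(x)\ne\theta_i(x')$. These two vectors differ by at least $1/2$, and $\sum_{j>i}2r_j=2r_i/7$. Hence
$$16r_i\le\|\Theta(x)-\Theta(x')\|\le200r_i. \tag{12}$$

**Property (a).** Assume $d(x,x')>0$, and choose $j\ge1$ with $2r_j<d(x,x')\le16r_j$. Let $z=q_{r_j}(x)$ and $z'=q_{r_j}(x')$. The pair lies in $\mathcal W(z,j)$, so we are done if $\Omega_{z,j}$ occurs.

Otherwise $\theta_j(x)=v_j(z)\ne0$. Since $0<d(z,z')\le18r_j$, we also have $v_j(z)\ne v_j(z')$. So $\theta_j(x)\ne\theta_j(x')$, and (12) gives $\|\Theta(x)-\Theta(x')\|\ge16r_j\ge d(x,x')$.

**Property (b).** Points at distance zero have the same quantized values, so assume $d(x,x')>0$. For $\theta_j(x)\ne\theta_j(x')$ to occur, $q_{r_j}$ must separate the two points and one of the two corresponding events must fail. By independence and (11), this has probability at most $32kp\,d(x,x')/r_j$.

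By (12), a stretch larger than $\tau$ requires this to happen for some $j$ with $200r_j>\tau d(x,x')$. The sum over these $j$ is geometric and is at most $Ckp/\tau$. ∎

## Appendix E. Proof of Theorem 2

For (iii), apply Proposition 4 with $\Phi=0$ and $p=1$, take $\Psi=\Theta\circ\pi$, and use (4). For (i) and (ii), we build maps that handle $K$ consecutive scales and then join them with quantizers.

### E.1 A Gaussian estimate

Let $G=m^{-1/2}(G_1,\dots,G_m)$, where the $G_i$ are independent isonormal Gaussian processes on a Hilbert space $\mathcal H$. Let $T$ be a countable subset of the unit ball whose covering numbers are at most $(a/\varepsilon)^s$ for $0<\varepsilon\le1$, with $a\ge2$ and $s\ge1$.

Dudley's inequality [27, §8.1] bounds the Gaussian width $w$ of $T\cup\{0\}$ by $C\sqrt{s\log a}$. The matrix deviation inequality [27, §9.1] bounds $\sup_{v\in T}|\|Gv\|-\|v\||$ by $C(w+u)/\sqrt m$, except with probability $2\exp(-u^2)$. Applying both to finite subsets of $T$ gives
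$$\mathbb P\Big[\sup_{v\in T}\big|\|Gv\|-\|v\|\big|>t\Big]\le\exp\big(Cs\log a-ct^2m\big). \tag{13}$$

Now let $f:\mathfrak S\to\mathcal H$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. By (1) and Dudley's inequality, $Gf$ has a continuous version. We use this version, so inequalities checked on countable dense sets of pairs extend to all pairs.

Let $\mathcal P(z,r)$ be the set of pairs in $\mathcal B(z,18r)$ at distance $>r$, and suppose $f$ contracts none of them. Then
$$\Big\{\tfrac{f(x)-f(x')}{\|f(x)-f(x')\|}:(x,x')\in\mathcal P(z,r)\Big\}\text{ has covering numbers at most }(C\Lambda/\varepsilon)^{2k}. \tag{14}$$
To see this, split the ball into at most $(C\Lambda/\varepsilon)^k$ pieces of diameter at most $\varepsilon r/(4\Lambda)$. Two pairs drawn from the same two pieces have differences of norm at least $r$ that are within $\varepsilon r/2$ of each other. Their normalizations are therefore within $\varepsilon$.

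### E.2 Blocks of $K$ scales

Fix an integer $K\ge1$. For every $R>0$ we construct a random map $g_R:\mathfrak S\to F_0$ with the following properties, where $C_1$ is universal and $\Lambda\ge1$.

- **(B1)** $\|g_R(x)\|\le C_1R$ for every $x$ and every draw.
- **(B2)** $g_R$ satisfies $\mathrm{BP}(\Lambda,p)$ on $\mathfrak S$.
- **(B3)** For each $z\in\mathfrak S$ and $r\in\{R,R/8,\dots,R/8^{K-1}\}$, with probability at least $1-p$, the map $g_R$ contracts no pair of $\mathcal P(z,r)$.

**Supremum norm.** For each of the $K$ values of $r$, colour $N_{r/2}$ with at most $640^k$ colours so that points of one colour are more than $40r$ apart. Each colour class $N$ gives a coordinate
$$x\mapsto72\min(d(x,N),r).$$
Properties (B1) and (B2) hold with $C_1=\Lambda=72$ and $p=0$.

For (B3), let $r<d(x,x')\le36r$. Let $N$ be the class of a net point within $r/4$ of $x$. Then $d(x',N)\ge3r/4$, so this coordinate differs by at least $36r$ between $x$ and $x'$. The dimension of $F_0$ is at most $640^kK$.

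**Euclidean norm.** For each $r$, take $q=q_{r/2}$ and define
$$\lambda(x)=\min\big(r,\ k\,d(x,\{w\in\mathfrak S:q(w)\ne q(x)\})\big),\qquad\varphi_r(x)=\lambda(x)\,\mathbf e_{q(x)} .$$
Here $(\mathbf e_w)$ is the standard basis of $\ell_2(N_{r/2})$, and the distance to the empty set is infinite. We regard $\varphi_r$ as a deterministic map into the Hilbert space of square integrable random vectors.

If $q(x)=q(x')$, then $|\lambda(x)-\lambda(x')|\le k\,d(x,x')$. Otherwise both $\lambda(x)$ and $\lambda(x')$ are at most $k\,d(x,x')$. So $\varphi_r$ is $\sqrt2k$-Lipschitz, and its norm is at most $r$.

By (11), $\lambda(x)\ge r/64$ with probability at least $1/2$. If $d(x,x')>r$, then always $q(x)\ne q(x')$, and so $\|\varphi_r(x)-\varphi_r(x')\|\ge r/100$.

Let $f_R=7200\bigoplus_r\varphi_r$, the orthogonal sum over the $K$ values of $r$. It is $\Lambda_0$-Lipschitz with $\Lambda_0=Ck\sqrt K$, and its norm is at most $C_0R$ for a universal $C_0\ge1$. It stretches every pair of each $\mathcal P(z,r)$ by at least 2.

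Set $g_R=\Pi\circ Gf_R$, where $\Pi$ is the nearest-point projection onto the ball of radius $2C_0R$ in $F_0=\ell_2^{m_0}$. For $0<p\le1/2$, take
$$m_0=\big\lceil C\big(k\log(2kK)+\log(1/p)\big)\big\rceil .$$
Then (B1) holds. Since $\Pi$ is 1-Lipschitz, (13) for a single vector gives (B2) with $\Lambda=2\Lambda_0$.

For (B3), let $T$ be the union of the set in (14) for $f_R$ and the set $\{f_R(x)/(C_0R):x\in\mathcal B(z,18r)\}$. Its covering numbers are at most $(C\Lambda_0/\varepsilon)^{2k}$. Apply (13) with $t=1/2$. With probability at least $1-p$, the projection $\Pi$ is inactive on the image of this ball, and $G$ shrinks each relevant difference by a factor at most 2. This is (B3).

### E.3 Joining the blocks

Draw the maps $g_R$ and $q_R$ independently for all integer powers $R$ of 8. Independently, draw $\vartheta$ uniformly from $\{0,\dots,K-1\}$. Put $R_b=8^{\vartheta-bK}$ and
$$\Phi(x)=2\sum_{b\ge0}g_{R_b}\big(q_{R_{b+1}}(x)\big).$$
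The series converges by (B1).

Fix a window $\mathcal W(z,j)$ and let $r=r_j$. Write $j+\vartheta=bK+\ell$ with $0\le\ell<K$. Then $\ell$ is uniform, $R_b=8^\ell r$ and $R_{b+1}=8^{\ell-K}r$. Consider two conditions:

1. $(2+3C_1)R_{b+1}\le r$;
2. $q_{R_1},\dots,q_{R_b}$ are all constant on $\mathcal B(z,17r)$.

The first fails with probability at most $C/K$. Given $\vartheta$, the second fails with probability at most $\min(1,Ck8^{-\ell})$, by (11). Averaging over $\ell$, both hold except with probability $C\log(2k)/K$.

Suppose they hold, and let $(x,x')$ be in the window. Write $\hat x=q_{R_{b+1}}(x)$ and $\hat x'=q_{R_{b+1}}(x')$. In $\Phi(x)-\Phi(x')$, the terms of index below $b$ cancel, and those above $b$ are bounded by (B1). Thus
$$\Big\|\tfrac12\big(\Phi(x)-\Phi(x')\big)-\big(g_{R_b}(\hat x)-g_{R_b}(\hat x')\big)\Big\|\le3C_1R_{b+1},\qquad|d(\hat x,\hat x')-d(x,x')|\le2R_{b+1}. \tag{15}$$
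In particular $(\hat x,\hat x')\in\mathcal P(z,r)$. On the event of (B3), simultaneously for all pairs in the window,
$$\|\Phi(x)-\Phi(x')\|\ge2\big(d(x,x')-r\big)\ge d(x,x').$$
So $\Phi$ satisfies the hypothesis of Proposition 4 with $\alpha=1$ and failure probability
$$p'=p+C\log(2k)/K .$$

For a fixed pair in the window, condition on $\vartheta$ and the quantizers, and apply (B2) to $(\hat x,\hat x')$. By (15), except with probability $p'$,
$$\|\Phi(x)-\Phi(x')\|\le2\Lambda\big(d(x,x')+r\big)\le4\Lambda\,d(x,x').$$
Every pair at positive distance lies in a window, and points at distance zero have equal images. Hence $\Phi$ satisfies $\mathrm{BP}(4\Lambda,p')$ on $\mathfrak S$.

Let $\Theta$ be given by Proposition 4, with the same type of norm as $F_0$, and set $\Psi=(\Phi,\Theta)\circ\pi$. This operator satisfies $\mathrm{LRIP}(1)$. By (4), for every $\tau>0$ it also satisfies
$$\mathrm{BP}\big(8\Lambda+2\tau,\ (1+Ck/\tau)\,p'\big).$$

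For (i), use the Euclidean blocks with $\tau=k$, $p=c\rho$ and $K=\lceil C\log(2k)/\rho\rceil$. For (ii), use the supremum-norm blocks with $\tau=1$ and $K=\lceil Ck\log(2k)/\rho\rceil$. In both cases the failure probability is at most $\rho$, and the stated bounds on $m$ and $\beta$ follow. ∎

## Appendix F. Proof of Theorem 3

Let $f:E\to\mathcal H$ realize the metric. Let $\Phi=Gf$, chosen continuous on $\mathfrak S$, with
$$m_0=\big\lceil C_2t^{-2}\big(k+\log(1/\rho)\big)\big\rceil$$
coordinates, where $C_2$ is a large universal constant. Consider the integers $a\ge0$ for which $t_a:=2^at<1$.

By (13) and (14) with $\Lambda=1$, the inequality $\|\Phi(x)-\Phi(x')\|\ge(1-t_a)\,d(x,x')$ holds throughout any given window, except with probability
$$\exp\big(Ck-c4^at^2m_0\big)\le p_0^{4^a},\qquad p_0:=\exp\big(Ck-ct^2m_0\big).$$
Let $\Theta_a$ be given by Proposition 4 for $\alpha=(1-t_a)^{-1}$ and the Euclidean norm. Define
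$$\Psi(x)=\Big(\Phi(x),\ \big(2\sqrt{t_a}\,\Theta_a(\pi(x))\big)_a\Big).$$
The number of coordinates is $m_0+\lceil8k\rceil\lceil\log_2(1/t)\rceil$, which is within the stated bound.

**LRIP.** Let $x,x'\in\mathfrak S$ and $\ell=d(x,x')$. There is nothing to prove unless $\|\Phi(x)-\Phi(x')\|<(1-t)\ell$. In that case, take the largest $a$ with $\|\Phi(x)-\Phi(x')\|<(1-t_a)\ell$. Proposition 4(a) gives $\|\Theta_a(x)-\Theta_a(x')\|\ge\ell$. Maximality gives $\|\Phi(x)-\Phi(x')\|\ge(1-2t_a)_+\,\ell$. Hence
$$\|\Psi(x)-\Psi(x')\|^2\ge\big((1-2t_a)_+^2+4t_a\big)\ell^2\ge\ell^2 .$$

**BP.** Let $x\in E$, $x'\in\mathfrak S$ and $\ell=d(x,x')$. Apply (13) to a single vector, and Proposition 4(b) with $\tau=2^{-a}/6$. Using (4), we have
$$\|\Phi(x)-\Phi(x')\|\le(1+t/2)\ell\qquad\text{and}\qquad\|\Theta_a(\pi(x))-\Theta_a(x')\|\le2^{-a}\ell/3\ \text{ for all }a,$$
except with probability
$$\exp(C-ct^2m_0)+Ck\sum_{a\ge0}2^ap_0^{4^a}.$$
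This is at most $\rho$ when $C_2$ is large enough. Outside this event,
$$\|\Psi(x)-\Psi(x')\|^2\le\Big((1+t/2)^2+\tfrac49\,t\sum_{a\ge0}2^{-a}\Big)\ell^2\le(1+t)^2\ell^2 .\qquad∎$$
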